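# Optimizing Loops and Limits Whose Gradients Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider objectives that are limits of a sequence of approximations, in the case where the values converge but the gradients need not. The guarantees for randomized telescopes and multilevel gradient methods do not apply here. We introduce *steered walk* estimators, which average unreliable gradients along a random walk whose steps are signed by finite differences. For a smooth limit and arbitrary rates of convergence and divergence, we determine the number of queries needed to estimate the true gradient in dimension $d$, up to a factor $\log d$. If values converge like $e^{-\mu n}$ while gradients explode like $e^{\lambda n}$, then estimating a gradient or optimizing the limit to a fixed accuracy costs $d^{\lambda/(\lambda+\mu)}$ up to logarithms, and no algorithm does better. Exploding gradients therefore save a polynomial factor over finite differences at every exponential rate of explosion. Estimators that choose their gradient evaluation points in advance need about $d^{\min\{1,\lambda/\mu\}}$ queries.

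## 1 Introduction

An objective computed by an inner loop or a numerical solver is available only through approximations. Beatson & Adams (2019) formulated such problems as

$$\min_{\theta\in\mathbb R^d}L(\theta),\qquad L=\lim_{n\to\infty}L_n, \tag{1}$$

where evaluating $L_n$ and its gradient costs $C(n)$. They showed that randomized telescopes optimize the limit at a rate independent of the length of the loop, provided that the gradients $\nabla L_n$ converge quickly enough.

Convergence of the values does not imply this. The error $e^{-\mu n}\sin(e^{(\lambda+\mu)n}\theta_1)$ vanishes while its derivative explodes. Derivatives of Krylov solvers can be much noisier than their outputs (Moré & Wild, 2014). Derivatives propagated through a convergent momentum method can diverge (Bolte et al., 2022), and exploding gradients are a central obstacle in unrolled optimization (Metz et al., 2021). A common response is to discard the gradients and use finite differences, at the price of a factor $d$.

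We determine how much of that price is necessary. Let $d\ge2$, let $L$ and $L_n$ be continuously differentiable, and assume that at every point

$$|L_n-L|\le\delta_n,\qquad \|\nabla L_n-\nabla L\|\le\gamma_n. \tag{2}$$

Here $0<\delta_n\to0$, and $\gamma_n$ is arbitrary. A *query* chooses a level $n$ and a point, and returns the value and gradient of $L_n$ there. When $L$ is $\beta$-smooth, meaning that $\nabla L$ is $\beta$-Lipschitz, define

$$\kappa(\varepsilon)=\min\Big\{d,\ 1+\inf_n\Big(\frac{\gamma_n^2}{\varepsilon^2}+\frac{\beta^2d\,\delta_n^2}{\varepsilon^4}\Big)\Big\}. \tag{3}$$

Our main result is that $O(\kappa(\varepsilon))$ queries suffice to estimate $\nabla L(\theta)$ to accuracy $\varepsilon$. Conversely, $\Omega(\kappa(\varepsilon)/\log d)$ queries are necessary, unless some level already has $\gamma_n=O(\varepsilon)$.

For $\delta_n=e^{-\mu n}$, $\gamma_n=e^{\lambda n}$ and fixed accuracy, the costs compare as follows, up to logarithms.

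| Method | Cost | Case $\lambda=\mu$ |
|---|---|---|
| Finite differences | $d$ | $d$ |
| Best estimator with preselected gradient points | $d^{\min\{1,\lambda/\mu\}}$ | $d$ |
| Steered walk | $d^{\lambda/(\lambda+\mu)}$ | $\sqrt d$ |
| Lower bound for all algorithms | $d^{\lambda/(\lambda+\mu)}$ | $\sqrt d$ |

Section 2 defines steered walks and traces their ingredients. Section 3 applies them to limits and reviews related work. Section 4 gives convergence rates, and Section 5 gives lower bounds. Section 6 treats unknown rates, and Section 7 lists limitations. Pseudocode is in Appendix A and all proofs are in Appendix B. Throughout, $c$ and $C_0$ denote positive absolute constants.

## 2 Steered gradient averaging

Fix one approximation $f=L+h$ with $|h|\le\delta$ and $\|\nabla h\|\le\gamma$. Averaging $\nabla f$ over $T$ independent Gaussian perturbations of radius $r$ estimates $\nabla L(\theta)$ with error of order

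$$\beta r+\frac{\gamma}{\sqrt T}+\frac{\delta\sqrt d}{r}.$$

The last term is a bias, which more samples do not reduce. It is large because the samples extend only $r/\sqrt d$ in any one direction, and $h$ can have a steep slope over so short a range. We will divide this term by $\sqrt T$.

### 2.1 Steered walk estimators

Let $s=r/\sqrt{dT}$ and $x_1=\theta$. At each step $t=1,\dots,T$, choose a *steering vector* $v_t$. Then draw independent $U_t,Z_t\sim\mathcal N(0,I)$ and an independent continuous scalar $W_t$, and set

$$
\begin{aligned}
y_t&=x_t+s\sqrt{2T-t+1}\,U_t, & g_t&=\nabla f(y_t),\\
\sigma_t&=\operatorname{sign}(\langle v_t,Z_t\rangle+W_t), & x_{t+1}&=x_t+s\sigma_tZ_t.
\end{aligned}\tag{4}
$$

We call this a *steered walk*. It needs only the scalar $\langle v_t,Z_t\rangle$, so it can be steered by a vector that we do not know.

Let $\mathcal F_t$ contain everything chosen before $U_t,Z_t,W_t$. The drift of the walk is $m_t=\mathbb E[\sigma_tZ_t\mid\mathcal F_t]$.

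**Proposition 2.1. Gradient errors cancel along the drift.** *For every steering rule,*

$$\Big|\sum_{t=1}^T\mathbb E\langle\nabla h(y_t),m_t\rangle\Big|\le\frac{4\delta}{s}.$$

*If $T\le d$, then also $\mathbb E\|y_t-\theta\|^2\le9r^2$ for all $t$.*

The smoothing in (4) shrinks exactly as fast as the walk spreads. The smoothed error therefore changes in expectation only through the steering, and it cannot change by more than $2\delta$ in total.

This controls the bias in one direction per step. One direction suffices if it is the direction of the error accumulated so far. Given a tolerance $b>0$, take

$$v_t=\sum_{i<t}\big(\nabla L(\theta)-g_i\big),\qquad W_t\sim\mathcal N(0,b^2T^2),\qquad r=\frac b{3\beta}. \tag{5}$$

Each step then uses one gradient of $f$ and one directional derivative $\langle\nabla L(\theta),Z_t\rangle$.

**Theorem 2.2. Error of the steered average.** *Let $L$ be $\beta$-smooth and $T\le d$. Under (5), the average $\hat g=\frac1T\sum_tg_t$ satisfies*

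$$\mathbb E\|\hat g-\nabla L(\theta)\|\le3b+\frac{\gamma^2}{bT}+\frac{16\beta\delta}{b}\sqrt{\frac dT}.$$

### 2.2 A brief history of the ingredients

Gaussian smoothing and its bias under bounded errors are analyzed by Nesterov & Spokoiny (2017) and Berahas et al. (2022). Choosing the sign of a random step from function values is a direct search technique (Bergou et al., 2020). Revealing a Gaussian gradually, so that smoothed values form a martingale, underlies stochastic localization (Eldan, 2013).

Controlling a vector sum through its current direction goes back to Blackwell (1956), and also drives the self-balancing walk of Alweiss et al. (2021). Cutkosky et al. (2023) relate gradients sampled along a path to the change in function value. We combine these ideas and apply them to the approximation error $h$, whose gradient is never observed.

## 3 Optimizing limits with divergent gradients

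### 3.1 Steered walks for optimization

A sequence satisfying (2) supplies both inputs of the walk. We take gradients from an intermediate level $n$, where they have not yet grown too large. We take directional derivatives from finite differences at a deep level $N$, whose gradients we ignore.

**Theorem 3.1. Estimating the gradient of a limit.** *Let $L$ be $\beta$-smooth and assume (2). At any $\theta$, an estimate with $\mathbb E\|\hat g-\nabla L(\theta)\|\le\varepsilon$ can be computed from $O(\kappa(\varepsilon))$ queries. These use a level that nearly minimizes (3), and any level $N$ with $\delta_N\le\varepsilon^2/(576\beta d^5)$.*

When values converge geometrically, $N$ is logarithmic in $\beta d/\varepsilon$. The intermediate function need not come from the loop. It can be a learned surrogate fitted only to values, as long as it satisfies (2).

### 3.2 Related work in optimization

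Hu et al. (2024) analyze multilevel gradient methods for biased oracles. Paing & Jacot (2026) obtain optimal costs for convex problems when accurate gradients are very expensive. These methods, like that of Beatson & Adams (2019), rely on gradients becoming more accurate at deeper levels.

Risteski & Li (2016) and Jin et al. (2018) determine how much uniform error in a single approximation is compatible with polynomial query complexity. Their lower bounds hide a direction in a region where the approximation is uninformative, a device we also use. For recent lower bounds with values alone, see Kerger (2026) and Xia & Yuan (2026).

The closest algorithms mix gradients with values. Parmas et al. (2018), Metz et al. (2019) and Suh et al. (2022) combine pathwise and likelihood-ratio estimators. Maheswaranathan et al. (2019) use surrogate gradients to choose finite-difference directions. A steered walk does the reverse: finite differences choose where gradients are evaluated. Ni (2025) corrects for damping an unstable derivative when noise enters the state of the loop, a structure we do not assume.

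## 4 Convergence rates with steered walks

We first treat smooth limits, with or without convexity.

**Theorem 4.1. Optimizing smooth limits.** *Let $L$ be $\beta$-smooth and assume (2). A point with $\mathbb E\|\nabla L(\hat\theta)\|\le\varepsilon$ can be found with*

*(a) $O\big((1+\beta\Delta/\varepsilon^2)\,\kappa(\varepsilon)\big)$ queries, if $L(0)-\inf L\le\Delta$;*

*(b) $O\big(\log(2+\beta R/\varepsilon)\,\kappa(\varepsilon)\big)$ queries, if $L$ is $\beta/3$-strongly convex and its minimizer has norm at most $R$.*

The regret bound of Beatson & Adams (2019) concerns convex limits and involves no smoothness constant. A different steering rule covers that setting.

**Theorem 4.2. Regret for convex limits without smoothness.** *Let $L$ be convex and $1$-Lipschitz, assume (2), and let $\mathcal K$ be a compact convex set of diameter at most $1$. Suppose that $0<\varepsilon<1$ and that for some $n$*

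$$T:=\Big\lceil C_0\Big(\frac{(1+\gamma_n)^2}{\varepsilon^2}+\frac{d\,\delta_n^2\log d}{\varepsilon^6}\Big)\Big\rceil\le d.$$

*Then $O(T/\varepsilon^2)$ queries give $\hat\theta\in\mathcal K$ with $\mathbb EL(\hat\theta)-\min_{\mathcal K}L\le\varepsilon$. They use level $n$ and one level whose value error is polynomially small in $\varepsilon/d$.*

## 5 Optimality of steered walks

One might hope to improve on a method that uses only two levels. Noisy gradients from deep levels give a rough direction, which could steer a walk at a shallower level, and so on. The next theorem limits the worst-case gain from any such scheme to a factor $O(\log d)$.

**Theorem 5.1. Lower bound for all algorithms.** *Suppose $\gamma_n\ge C_0\varepsilon$ for all $n$. Consider infinitely differentiable instances satisfying (2), with $\frac\beta3I\preceq\nabla^2L\preceq\beta I$ and a minimizer of norm at most $C_0\varepsilon/\beta$. A randomized algorithm that guarantees $\mathbb E\|\hat g-\nabla L(0)\|\le\varepsilon$ on all these instances needs at least*

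$$c\,\kappa(\varepsilon)/\log d$$

*queries in the worst case. The same holds for guaranteeing $\mathbb E\|\nabla L(\hat\theta)\|\le\varepsilon$.*

Some hypothesis on $\gamma_n$ is needed, since one query estimates the gradient when $\gamma_n\le\varepsilon$.

In the proof, the true slope is the mean of a large list of noisy copies of itself. Each deep level has very accurate values, but a query to it reveals only about one copy. The shallow levels detect which copies were used to build a query, and predict the value from those copies alone. They thus remain accurate in the directions that the algorithm has learned, while revealing almost nothing new.

The same construction shows that adaptive placement of gradient queries is essential.

**Theorem 5.2. Lower bound without steering.** *In the setting of Theorem 5.1, suppose an estimator of $\nabla L(0)$ chooses the points where it will read gradients before seeing any answers. Its other queries return only values and may be adaptive. Then it needs at least*

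$$\frac c{\log d}\min\Big\{d,\ \inf\Big\{\frac{\gamma_n^2}{\varepsilon^2}:\ \delta_n\le\frac{C_0\varepsilon^2}{\beta}\sqrt{\frac{\log d}{d}}\Big\}\Big\}$$

*queries.*

This class contains randomized telescopes, Gaussian gradient averaging, evolution strategies and their weighted combinations. For geometric rates the bound is $d^{\min\{1,\lambda/\mu\}}$ up to logarithms, which the better of plain averaging and finite differences attains.

**Corollary 5.3. Geometric convergence and explosion.** *Let $\delta_n=e^{-\mu n}$, $\gamma_n=e^{\lambda n}$ and $C(n)=n$, with fixed $\lambda,\mu>0$. Put $\alpha=\lambda/(\lambda+\mu)$. Let $\beta=\Delta=R=1$ and $\varepsilon\le c$. Up to factors polylogarithmic in $d/\varepsilon$, the optimal compute for the tasks of Theorems 3.1 and 4.1(b) is*

$$\min\{d,\ d^{\alpha}\varepsilon^{-2-2\alpha}\}.$$

*For fixed $\varepsilon$, the optimal compute for the tasks of Theorems 4.1(a) and 4.2 is $d^\alpha$ up to logarithms.*

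## 6 Practical implementation

The walk stores a constant number of vectors and performs $O(d)$ arithmetic operations per query. The rates $\delta_n$ and $\gamma_n$ enter only through the choice of levels and of $T$. A candidate gradient can be checked with a few directional derivatives, so $n$ and $T$ can be found by search.

**Proposition 6.1. Tuning with unknown rates.** *Let $L$ be $\beta$-smooth and let $\gamma_n$ be nondecreasing. Suppose we know only $\beta$ and a level $N$ with $\delta_N\le c\varepsilon^2/(\beta d^5)$. For $0<p<1$, put $k=\lceil C_0\log(Nd/p)\rceil$. With probability at least $1-p$, Algorithm 2 returns an $\varepsilon$-accurate gradient after $O\big(Nk(\kappa(\varepsilon)+k\log d)\big)$ queries.*

## 7 Limitations and future work

**Slow convergence.** The query bounds hold for arbitrary rates, but we obtain tight compute bounds only when deep levels are cheap. The optimal compute under polynomial convergence remains open.

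**Dependence on accuracy.** For general convex and nonconvex limits, our bounds match in the exponent of $d$ but not in that of $\varepsilon$.

**Assumptions.** We require uniform convergence to a smooth or convex limit, which many chaotic loops do not have. We have not optimized the finite-difference precision or tested the method experimentally.

## 8 Conclusion

We determined, up to one logarithm, how many queries it takes to differentiate a smooth limit when the gradients of its approximations fail to converge. Steered walks attain this bound and give horizon-independent optimization rates. For geometric rates, the cost interpolates between first-order and zeroth-order optimization with dimension exponent $\lambda/(\lambda+\mu)$.

## A Algorithm pseudocode

**Algorithm 1. Steered average**

Input: point $\theta$, levels $n,N$, length $T\le d$, tolerance $b$, smoothness $\beta$.

1. Set $s=b/(3\beta\sqrt{dT})$, $\rho=b/(2\beta d^3)$, $x=\theta$ and $G=0$.
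2. For $t=1,\dots,T$:
   - Draw $U,Z\sim\mathcal N(0,I)$ and $W\sim\mathcal N(0,b^2T^2)$.
   - $g\leftarrow\nabla L_n(x+s\sqrt{2T-t+1}\,U)$.
   - $D\leftarrow(L_N(\theta+\rho Z)-L_N(\theta))/\rho$.
   - $x\leftarrow x+s\operatorname{sign}\big((t-1)D-\langle G,Z\rangle+W\big)Z$.
   - $G\leftarrow G+g$.
3. Return $G/T$.

**Algorithm 2. Tuned steered average**

Input: $\theta,\varepsilon,\beta,N,k$.

1. Set $b=\varepsilon/96$.
2. For each power of two $T\le d$ in increasing order, and each $n\le N$, repeat $k$ times:
   - Compute $g$ by Algorithm 1.
   - Draw $k$ fresh pairs $(Z,D)$ as in Algorithm 1.
   - If a majority satisfy $|D-\langle g,Z\rangle|\le3\varepsilon/8$, return $g$.
3. Return the coordinate finite differences of $L_N$ with step $\rho$.

## B Proofs

### B.1 Proofs for Section 2

#### B.1.1 Proposition 2.1

For $t\le T+1$ let $H_t(x)=\mathbb E\,h(x+s\sqrt{2T-t+1}\,U)$. Then

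$$|H_t|\le\delta,\qquad H_t(x)=\mathbb EH_{t+1}(x+sZ),\qquad \mathbb E[\nabla h(y_t)\mid\mathcal F_t]=\nabla H_t(x_t).$$

The smoothing variance is at least $s^2T$. Differentiating the Gaussian density twice, and using $\mathbb E|\zeta^2-1|<1$ for $\zeta\sim\mathcal N(0,1)$, gives $\|\nabla^2H_t\|\le\delta/(s^2T)$.

Condition on $\mathcal F_t$. Let $u$ be a unit vector parallel to $v_t$, chosen arbitrarily if $v_t=0$. Write $Z_t=\zeta u+Z^\perp$ and $A=\sigma_t\zeta$. The vector $Z^\perp$ is symmetric and independent of $(\sigma_t,\zeta)$. Hence $\sigma_tZ^\perp$ has the law of $Z^\perp$ and is independent of $A$. In particular $m_t=(\mathbb EA)u$, and $\mathbb EA^2=1$.

Put $q(z)=\mathbb EH_{t+1}(x_t+sZ^\perp+szu)$, so that $|q''|\le\delta/T$. We have

$$\mathbb E[H_{t+1}(x_{t+1})\mid\mathcal F_t]=\mathbb Eq(A),\qquad H_t(x_t)=\mathbb Eq(\zeta),\qquad s\langle\nabla H_t(x_t),u\rangle=\mathbb Eq'(\zeta).$$

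Taylor expansion at zero gives

$$|\mathbb Eq(A)-q(0)-q'(0)\mathbb EA|\le\frac\delta{2T},\quad |\mathbb Eq(\zeta)-q(0)|\le\frac\delta{2T},\quad |\mathbb Eq'(\zeta)-q'(0)|\le\frac\delta T.$$

Therefore

$$\big|\mathbb E[H_{t+1}(x_{t+1})\mid\mathcal F_t]-H_t(x_t)-s\langle\nabla H_t(x_t),m_t\rangle\big|\le2\delta/T.$$

Take expectations and sum over $t$. The values of $H$ telescope to a difference of size at most $2\delta$, which proves the first claim.

For the second, split $y_t-\theta$ into the drift $s\sum_{i<t}m_i$ and a sum of martingale differences. The drift has norm at most $sT\le r$. The remaining sum has second moment at most $2Ts^2d=2r^2$. Finally, $1+\sqrt2<3$. ∎

#### B.1.2 Theorem 2.2

Let $B=bT$ and $\Phi(v)=\sqrt{B^2+\|v\|^2}$. This function is $1$-Lipschitz and $(1/B)$-smooth. Gaussian regression of $Z_t$ on $\langle v_t,Z_t\rangle+W_t$ gives $m_t=\sqrt{2/\pi}\,\nabla\Phi(v_t)$. Also

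$$v_{t+1}-v_t=\big(\nabla L(\theta)-\nabla L(y_t)\big)-\nabla h(y_t).$$

By Proposition 2.1, the first term has root mean square at most $3\beta r=b$. Smoothness of $\Phi$ then yields

$$\mathbb E\Phi(v_{t+1})\le\mathbb E\Phi(v_t)+b-\sqrt{\pi/2}\;\mathbb E\langle m_t,\nabla h(y_t)\rangle+\frac{(\gamma+b)^2}{2B}.$$

Sum over $t$ and apply Proposition 2.1. Since $\Phi(v_1)=B$ and $\|v_{T+1}\|=T\|\hat g-\nabla L(\theta)\|$,

$$\mathbb E\|\hat g-\nabla L(\theta)\|\le2b+\frac{4\sqrt{\pi/2}\,\delta}{sT}+\frac{(\gamma+b)^2}{2bT}.$$

Substitute $s=b/(3\beta\sqrt{dT})$ and use $(\gamma+b)^2\le2\gamma^2+2b^2$. ∎

### B.2 Proofs for Section 3

#### B.2.1 Theorem 3.1

Set $b=\varepsilon/6$, so that $\delta_N\le b^2/(16\beta d^5)$. Choose $n$ attaining the infimum in (3) to within an additive $1$, and let

$$T=\lceil\gamma_n^2/b^2+256\beta^2d\delta_n^2/b^4\rceil.$$

With $\rho=b/(2\beta d^3)$, the finite difference in Algorithm 1 satisfies

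$$\mathbb E|D-\langle\nabla L(\theta),Z\rangle|\le\frac{\beta\rho d}2+\frac{2\delta_N}\rho\le\frac b{2d^2}. \tag{6}$$

The same bound holds for each coordinate difference. If $T>d$, use coordinate differences, which cost $d+1=O(\kappa(\varepsilon))$ queries.

Otherwise run Algorithm 1, which costs $2T+1$ queries. Couple it with the walk that uses exact directional derivatives. By Theorem 2.2, that walk has expected error at most $5b$.

While the two walks agree, their next signs differ with probability at most $1/(4d^2)$. This follows from (6) and the bound $1/(bT\sqrt{2\pi})$ on the density of $W$. So the walks separate with probability at most $1/(4T)$.

For arbitrary signs, $\|y_t-\theta\|$ has root mean square at most $3r\sqrt T$. The output error thus has root mean square at most $\gamma_n+b\sqrt T\le2b\sqrt T$. By Cauchy–Schwarz, separation contributes at most $b$ to its expectation. The total is at most $6b=\varepsilon$. The argument also applies to every larger $T\le d$. ∎

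### B.3 Proofs for Section 4

#### B.3.1 Theorem 4.1

Changing $\varepsilon$ by a constant factor changes $\kappa(\varepsilon)$ by at most a constant factor.

(a) Estimate gradients to accuracy $\varepsilon/4$, and take steps of length $\eta=\varepsilon/(2\beta)$ along $-\hat g_k$, in any direction if $\hat g_k=0$. Smoothness gives

$$L(\theta_{k+1})\le L(\theta_k)-\eta\|\nabla L(\theta_k)\|+2\eta\|\hat g_k-\nabla L(\theta_k)\|+\beta\eta^2/2.$$

After $K=\lceil8\beta\Delta/\varepsilon^2\rceil$ steps, a uniformly chosen iterate has expected gradient norm at most $\Delta/(\eta K)+\varepsilon/2+\varepsilon/4\le\varepsilon$.

(b) Estimate gradients to accuracy $\varepsilon/6$ and use step size $1/\beta$. The exact gradient step is a $2/3$-contraction, so

$$\mathbb E\|\theta_k-\theta^*\|\le(2/3)^kR+\varepsilon/(2\beta).$$

Now use $\|\nabla L(\theta_k)\|\le\beta\|\theta_k-\theta^*\|$. ∎

#### B.3.2 Theorem 4.2

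It suffices to obtain regret $O(\varepsilon)$. Run (4) with $r=\varepsilon$, and write

$$G_t=\sum_{i\le t}g_i,\qquad A_t=\sum_{i\le t}\nabla L(y_i),\qquad e_t=A_t-G_t.$$

Let $T'$ be the first time that $\|G_t\|>3T$, or $T$ if there is no such time. For $1<t\le T'$, draw $I$ uniformly from $\{1,\dots,t-1\}$ and steer with

$$v_t=(t-1)\nabla L(y_I)-G_{t-1}.$$

At other times put $v_t=0$. Then $\|v_t\|\le4T$, and the average of $v_t$ over $I$ is $e_{t-1}\mathbf 1\{t\le T'\}$.

Take $W_t$ uniform on $[-B,B]$ with $B=T\sqrt{32\log(2T)}$. Gaussian integration by parts gives

$$Bm_t=v_t\Pr\big(|\langle v_t,Z_t\rangle|<B\mid\mathcal F_t\big).$$

The probability is at least $1-1/T$, so $\|Bm_t-v_t\|\le4$. Expand the square in $e_t=e_{t-1}-\nabla h(y_t)$ and apply Proposition 2.1:

$$\mathbb E\|e_{T'}\|^2\le T\gamma_n^2-2\sum_t\mathbb E\langle v_t,\nabla h(y_t)\rangle\le T\gamma_n^2+8T\gamma_n+\frac{8B\delta_n}s\le\varepsilon^2T^2.$$

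The last inequality holds for large enough $C_0$.

Return $\hat g=G_T/T$ if the threshold was never crossed, and $\hat g=0$ otherwise. In the second case $\|e_{T'}\|\ge2T$. In both cases, therefore, $\|\hat g\|\le3$ and $\|\hat g-A_T/T\|\le\|e_{T'}\|/T$.

For $\theta,\theta^*\in\mathcal K$, convexity and the Lipschitz bound give

$$L(\theta)-L(\theta^*)\le\langle\nabla L(y_t),\theta-\theta^*\rangle+2\|y_t-\theta\|.$$

Averaging over $t$ yields $L(\theta)-L(\theta^*)\le\mathbb E\langle\hat g,\theta-\theta^*\rangle+7\varepsilon$. Projected gradient descent with $K$ steps of size $1/(3\sqrt K)$ satisfies $\sum_k\langle\hat g_k,\theta_k-\theta^*\rangle\le3\sqrt K$. For $K=\lceil\varepsilon^{-2}\rceil$, the average iterate has expected regret at most $10\varepsilon$.

It remains to replace $\langle\nabla L(y_I),Z_t\rangle$ by a forward difference with step $\rho$. By convexity, the error of the forward difference of $L$ is nonnegative. Averaging over $U_I$ turns it into a Taylor remainder of a Gaussian smoothing of $L$, whose Hessian has norm at most $1/(s\sqrt T)$.

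Using $L_N$, the expected absolute error is thus at most $\rho d/(2s\sqrt T)+2\delta_N/\rho$. Polynomially small $\rho$ and $\delta_N$ make this at most $\varepsilon/T$. As in B.2.1, the exact and approximate walks then separate with probability at most $\varepsilon$. This changes $\mathbb E\hat g$ by at most $6\varepsilon$. ∎

### B.4 Proofs for Section 5

#### B.4.1 Theorem 5.1

The shallow levels below use the insensitive loss of support vector regression (Vapnik, 1995). Tracing the samples behind a query, and taking a union bound over short transcripts, are ideas from adaptive data analysis (Hardt & Ullman, 2014; Dwork et al., 2015).

**Step 1: parameters and the hidden slope.** For a small absolute constant $c_1$, put

$$\Gamma^2=\frac{c_1\kappa(\varepsilon)}{\log d},\qquad M=d^3,\qquad \tau=20\Gamma\sqrt{\frac{\log M}d},\qquad Q=\Big\lfloor\frac{\Gamma^2}{800}\Big\rfloor.$$

We may assume that $\Gamma$, and hence $d$, exceeds any given constant. Otherwise, for small enough $c$, the theorem says only that one query is necessary, which is clear. Since $\kappa(\varepsilon)\le d$, we can take $\tau\le1/10$. We show that $Q$ queries do not suffice.

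Draw $a,\xi_1,\dots,\xi_M$ independently from $\mathcal N(0,I/d)$, and let $\bar\xi$ be the mean of the $\xi_j$. Set

$$w_j=a+\Gamma(\xi_j-\bar\xi),\qquad\text{so that}\qquad \frac1M\sum_jw_j=a.$$

Also draw independent uniform phases $\omega_j\in[0,1)$. Let $\mathcal E$ be the event that $\frac12\le\|a\|\le2$ and

$$\Big\|\sum_{j\in J}(w_j-a)\Big\|\le\Gamma\sqrt{|J|}+\tau|J|\qquad\text{for all }J\subseteq\{1,\dots,M\}. \tag{7}$$

Each sum is a centered Gaussian with covariance at most $\Gamma^2|J|I/d$. By Gaussian concentration, a fixed nonempty $J$ violates (7) with probability at most $M^{-2|J|}$. Hence $\Pr(\mathcal E)\ge0.9$. On $\mathcal E$ we have $\|w_j-a\|\le2\Gamma$ for all $j$.

For a fixed set $J$, Gaussian conditioning gives two facts.

- **(G1)** Given $(w_i)_{i\in J}$, the vector $a$ is Gaussian with isotropic covariance at most $I/d$ and mean
$$\bar a_J=\frac{\sum_{i\in J}w_i}{\Gamma^2+|J|(1-\Gamma^2/M)}.$$
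- **(G2)** Given $a$ and $(w_i)_{i\in J}$, each $w_j-a$ with $j\notin J$ is Gaussian with covariance at most $\Gamma^2I/d$ and mean $-\sum_{i\in J}(w_i-a)/(M-|J|)$.

On $\mathcal E$, inequality (7) gives $\|\bar a_J\|\le1/10$ whenever $|J|\le2Q$.

**Step 2: an accurate approximation with noisy gradients.** Let $\nu=M^{-6}/2$. Choose a smooth staircase $S$ with

- $S(u+1)=S(u)+1$ and $S(0)=0$;
- $S'>0$ on $(0,\nu)$, and $S=1$ on $[\nu,1]$.

For $\eta>0$, define $\phi_\eta(x)$ as the solution $z$ of

$$\sum_{j=1}^MS\Big(\frac{z-\langle w_j,x\rangle}\eta+\omega_j\Big)=\frac12. \tag{8}$$

Call $j$ *active* if its argument lies in $(0,\nu)$ modulo $1$. An inactive term has an integer value and zero derivative, so at any solution some term is active. The left side is nondecreasing and unbounded in both directions. The solution therefore exists, is unique, and is smooth in $x$.

Implicit differentiation shows that $\nabla\phi_\eta(x)$ is a convex combination of the active $w_j$. Also $|S(u)-u|\le1$, and the $w_j$ have mean $a$. Thus, on $\mathcal E$,

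$$|\phi_\eta(x)-\langle a,x\rangle|\le3\eta,\qquad\|\nabla\phi_\eta(x)-a\|\le2\Gamma. \tag{9}$$

**Step 3: a rough approximation with bounded gradients.** Choose a smooth function $\psi$ that vanishes on $[-\tau,\tau]$, with $0\le\psi'\le1$ and $|\psi(u)-u|\le2\tau$. Define $\phi_*(x)$ as the unique solution $z$ of

$$\Gamma^2z=\sum_{j=1}^M\psi(\langle w_j,x\rangle-z). \tag{10}$$

It is smooth, and it satisfies $|(\Gamma^2+M)z-M\langle a,x\rangle|\le2\tau M$.

Write $p_j=\psi'(\langle w_j,x\rangle-z)$ and $P=\sum_jp_j$. Then $\nabla\phi_*=\sum_jp_jw_j/(\Gamma^2+P)$. Apply (7) to the sets $\{j:p_j>u\}$ and integrate over $u\in[0,1]$. By concavity of the square root,

$$\Big\|\sum_jp_j(w_j-a)\Big\|\le\Gamma\sqrt P+\tau P.$$

Consequently, on $\mathcal E$ and for $\|x\|\le1$,

$$|\phi_*(x)-\langle a,x\rangle|\le3\tau,\qquad\|\nabla\phi_*(x)-a\|\le\|a\|+\tfrac12+\tau\le3. \tag{11}$$

**Step 4: the slope stays hidden.**

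*Claim.* Suppose a deterministic algorithm makes $Q$ value-and-gradient queries, at points $x_1,\dots,x_Q$ of the unit ball, to $\phi_*$ or to any of the $\phi_\eta$. Suppose it then outputs $x_{Q+1}$ in the unit ball. Then

$$\Pr\big(\mathcal E\text{ and }\langle a,x_{Q+1}\rangle\ge\tfrac14\big)\le2/M.$$

*Revealed indices.* Starting from $J_0=\emptyset$, form $J_t$ by adding indices to $J_{t-1}$.

- At a query to $\phi_\eta$, add all active indices. Call the smallest new one the *leader*, and call the other new ones *surprises*.
- At a query to $\phi_*$, add every $j$ with $|\langle w_j-a,x_t\rangle|>\tau/2$. All new ones are surprises.

Put $J_{Q+1}=J_Q$. The run *fails* when its $Q$-th surprise occurs, or when

$$|\langle a-\bar a_{J_t},x_t\rangle|>\tau/100. \tag{12}$$

Until it fails, $|J_t|\le2Q$.

*Reconstructing answers.* Work on $\mathcal E$, before any failure. We show that answer $t$ is determined by the query, the pairs $(w_j,\omega_j)_{j\in J_t}$, the number $\langle a,x_t\rangle$, and an integer code in $[-4M,4M]$.

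For $\phi_\eta$, the sum in (8) restricted to $J_t$ takes a half-integer value at the solution. This half-integer determines the solution uniquely, and then the gradient. By (9), it is within $3|J_t|$ of the restricted sum evaluated at $z=\langle a,x_t\rangle$. The code specifies which half-integer it is.

For $\phi_*$, let $z'$ solve (10) at $x_t$ with the sum restricted to $J_t$. Since $|\psi(u)-u|\le2\tau$,

$$|z'-\langle\bar a_{J_t},x_t\rangle|\le\frac{2\tau|J_t|}{\Gamma^2}+\frac{|J_t|}M\le\frac\tau{100}.$$

As (12) does not hold, $|z'-\langle a,x_t\rangle|\le\tau/50$. Every $j\notin J_t$ therefore has $|\langle w_j,x_t\rangle-z'|<\tau$. The omitted terms vanish near $(x_t,z')$, so the restricted equation gives the correct value and gradient.

*Records and replays.* A *record* lists a code and a leader (or none) for each query, together with the times and indices of at most $Q$ surprises. All listed indices are distinct. The number of records is at most

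$$\big((8M+1)(M+1)\big)^Q(QM+1)^Q\le M^{5Q}.$$

For a fixed record, its *replay* runs the algorithm on answers computed by the rules above, using the sets and codes in the record. If the record does not fit a query, the replay stops and its later points are set to zero.

In a replay the sets $J_t$ are deterministic. The point $x_t$ depends only on the pairs indexed by $J_{t-1}$ and on $\langle a,x_i\rangle$ for $i<t$. On $\mathcal E$, the real run and the replay of its own record choose the same points, up to and including the point of first failure. It therefore suffices to bound each kind of failure for a fixed record and take a union bound.

*Too many surprises.* Fix a record with $Q$ surprises. Expose $a$, and then the listed pairs in order of time, with each leader before the surprises of its query. The point and the function queried at time $t$ are determined before any pair of that time is exposed.

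At a query to $\phi_\eta$, a surprise $j$ requires $\omega_j-\langle w_j,x_t\rangle/\eta$ to lie within $\nu$, modulo $1$, of the corresponding quantity for the leader. This has conditional probability at most $2\nu=M^{-6}$.

At a query to $\phi_*$, we may suppose that the vectors exposed so far satisfy $\|w_i-a\|\le2\Gamma$, since otherwise $\mathcal E$ fails. The mean in (G2) then has norm at most $4\Gamma Q/(M-2Q)\le\tau/4$. So the surprise has conditional probability at most

$$2\exp\big(-d\tau^2/(32\Gamma^2)\big)\le M^{-6}.$$

Over all records, this kind of failure has probability at most $M^{5Q-6Q}\le1/M$.

*Failure through (12).* Fix a record and a time $t$, and condition on the pairs indexed by $J_t$. By (G1), $a-\bar a_{J_t}$ is a centered isotropic Gaussian with covariance at most $I/d$. The replay makes adaptive linear measurements of this vector.

Orthonormalize the points $x_1,\dots,x_t$ in order. The successive coordinates of the vector are then independent Gaussians. Its squared projection onto their span is therefore stochastically dominated by $\chi^2_{Q+1}/d$. Since $\mathbb E e^{\chi^2_k/4}=2^{k/2}$,

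$$\Pr(\chi^2_{Q+1}>32Q\log M)\le M^{-7Q}.$$

Moreover, $\sqrt{32Q\log M/d}\le\tau/100$. Over all records and times, this kind of failure has probability at most $(Q+1)M^{-2Q}\le1/M$.

If $\mathcal E$ holds and the run does not fail, then $\langle a,x_{Q+1}\rangle\le\frac1{10}+\frac\tau{100}<\frac14$. This proves the claim.

**Step 5: the instance.** Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $\|x\|\le\frac12$ and to $0$ for $\|x\|\ge1$. Its gradient and Hessian are bounded independently of $d$. Let

$$F(x)=\tfrac12\|x\|^2-c_0\chi(x)\langle a,x\rangle,$$

and obtain $F_n$ by replacing $\langle a,x\rangle$ with one of the approximations above. By (9) and (11), a small absolute constant $c_0$ ensures the following on $\mathcal E$.

- We have $\frac12I\preceq\nabla^2F\preceq\frac32I$ and $\nabla F(0)=-c_0a$. The minimizer is $c_0a$.
- With $\phi_\eta$ and $\eta\le\tau$, the value error is at most $\eta$ and the gradient error is at most $\Gamma$.
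- With $\phi_*$, the value error is at most $\tau$ and the gradient error is at most $1$.

Put $\varepsilon_0=c_0/32$ and $\ell=3\varepsilon/(2\beta\varepsilon_0)$. Define $L(\theta)=(\varepsilon\ell/\varepsilon_0)F(\theta/\ell)$, and define $L_n$ in the same way. Then $L$ has the required Hessian and minimizer. Condition (2) allows $F_n$ the errors

$$\delta_n'=\frac{2\varepsilon_0^2\beta\delta_n}{3\varepsilon^2},\qquad\gamma_n'=\frac{\varepsilon_0\gamma_n}\varepsilon\ge1,$$

where the last inequality holds for $C_0\ge1/\varepsilon_0$.

By (3), every $n$ satisfies $\kappa(\varepsilon)=O(\gamma_n'^2+d\delta_n'^2)$. Since $d\tau^2=1200c_1\kappa(\varepsilon)$, a small enough $c_1$ ensures that each level has $\gamma_n'\ge\Gamma$ or $\delta_n'\ge\tau$. In the first case use $\phi_\eta$ with $\eta=\min\{\delta_n',\tau\}$. Otherwise use $\phi_*$. The resulting instance satisfies (2) on $\mathcal E$.

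In the variable $x$, a query outside the unit ball reveals nothing, and a query inside it can be answered by one query of Step 4.

By Markov's inequality, a correct algorithm has error at most $2\varepsilon$ with probability at least $\frac12$ on every valid instance. For either task, this yields a vector within $\frac18$ of $a$; for minimization we use strong convexity. After normalization, that vector has inner product at least $\frac14$ with $a$. So the event in the claim has probability at least $0.45$. Fixing the algorithm's random seed contradicts the claim. ∎

#### B.4.2 Theorem 5.2

Repeat the proof with $\kappa(\varepsilon)$ replaced by the minimum in the statement. The levels appearing in that infimum have $\gamma_n'\ge\Gamma$, and use $\phi_\eta$ as before.

For large enough $C_0$, all other levels have $\delta_n'\ge\tau_0:=3\sqrt{\log d/d}$. For these use $\psi_0(\langle a,x\rangle)$, where $\psi_0$ is defined like $\psi$ with $\tau_0$ in place of $\tau$. This satisfies (2) on $\mathcal E$.

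With probability at least $1-2Qd^{-9/2}$, all preselected points in the unit ball have $|\langle a,x\rangle|<\tau_0$. The gradient of $\psi_0(\langle a,x\rangle)$ is zero at those points. Its values everywhere are determined by $\langle a,x\rangle$, which the replay already receives. These levels therefore add no indices, and the rest of the proof is unchanged. ∎

#### B.4.3 Corollary 5.3

The two terms in (3) balance when $e^{2(\lambda+\mu)n}=d/\varepsilon^2$. Hence $\kappa(\varepsilon)\asymp\min\{d,d^\alpha\varepsilon^{-2-2\alpha}\}$, with constants depending on $\lambda$ and $\mu$. For fixed $\varepsilon$, the same choice of $n$ gives $T=O(d^\alpha\log d)$ in Theorem 4.2, which is at most $d$ for large $d$.

Our algorithms use levels of order $\log(d/\varepsilon)$, and every query costs at least $1$. Theorems 3.1, 4.1, 4.2 and 5.1 thus give every assertion except the lower bound for Lipschitz convex limits.

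For that bound, take the instance of Theorem 5.1 at accuracy $\sqrt{2\varepsilon}$, and let $\mathcal K$ be the centered ball of diameter $1$. Outside a ball of radius $O(\sqrt\varepsilon)$, all functions in the instance equal $\|\theta\|^2/3$. Continue them linearly in the radius beyond $\|\theta\|=1$. This reveals no information, and makes $L$ convex and $1$-Lipschitz. By smoothness, expected regret at most $\varepsilon$ implies $\mathbb E\|\nabla L(\hat\theta)\|\le\sqrt{2\varepsilon}$, so the lower bound applies. ∎

### B.5 Proofs for Section 6

#### B.5.1 Proposition 6.1

By (6), a finite difference errs by more than $\varepsilon/8$ with probability at most $0.011$. A candidate with error at most $\varepsilon/8$ therefore passes each trial with probability above $0.9$. A candidate with error above $\varepsilon$ passes with probability below $0.4$.

There are $O(Nk\log d)$ majority tests. By Hoeffding's inequality, with probability at least $1-p/2$ they accept all candidates of the first kind and reject all of the second.

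Because $\gamma_n$ is nondecreasing and $\beta^2d\delta_N^2/\varepsilon^4\le1$, some $n\le N$ attains the infimum in (3) to within an additive $1$. By B.2.1, a length $T=O(\kappa(\varepsilon))$ at this level gives expected error at most $\varepsilon/16$, provided that the search reaches that length. Each run then has error at most $\varepsilon/8$ with probability at least $\frac12$. All $k$ runs fail with probability at most $p/2$.

If the required length is not reached, then $\kappa(\varepsilon)=\Omega(d)$, and coordinate differences are within budget. Summing over the powers of two, the walks use $O(Nk\,\kappa(\varepsilon))$ queries and the tests use $O(Nk^2\log d)$. ∎
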